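# A NEAREST-POINT PROOF OF ROCKAFELLAR'S SUBGRADIENT ESTIMATES FOR OPTIMAL VALUE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Optimal value functions, proximal normals, generalized Jacobians, subgradient calculus.

## 1. INTRODUCTION

In 1985, Rockafellar [9] showed how Lagrange multipliers control the subgradients of the optimal value of a finite-dimensional problem depending on parameters. His most general result of this kind, which we take as the main theorem of that paper, is [9, theorem 8.3]. It treats a lower semicontinuous objective, closed constraint sets and a locally Lipschitzian constraint mapping, under a boundedness condition and a constraint qualification. Its proof passes through three earlier perturbation theorems, a multiplier rule with distance functions and a chain rule, and it draws on a previously established sum rule. Ordinary and singular subgradients are argued separately.

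Shorter proofs came with the calculus of limiting normals [3, 4, 7, 10]. Those known to us contain, in one arrangement or another, four steps:

1. A variational argument, based on quadratic penalties [10, theorem 6.14], the extremal principle [7, theorem 3.2] or a fuzzy sum rule [3, chapter 1].
2. An intersection rule or chain rule deduced from it [7, theorem 4.1], [10, theorem 10.49].
3. The conversion of normals to the graph of the constraint mapping $F$ into subgradients of $y\cdot F$ [10, proposition 9.24].
4. The comparison of those subgradients with Clarke's generalized Jacobian [10, theorem 9.62].

Here we replace all four steps by one nearest-point problem. A proximal normal to an inverse image $H^{-1}(Z)$ is given by a ball touching that set. We shrink the ball, smooth $H$, and take a nearest pair of points between $Z$ and the image of the ball. The unit vector along the segment joining them is the multiplier. This is theorem 3.1. Applied to an epigraph, it yields the main theorem in Section 4, for ordinary and singular subgradients at once. No result of [9] is assumed. We also recover [9, theorems 3.1, 3.2, 7.1 and 8.1], but do not treat the multiplier rules or the distance-function variant in Sections 4 and 5 of [9].

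The ingredients have a history. Obtaining normals from nearest points of slightly separated sets is Mordukhovich's method of metric approximations [6]; see also Kruger and Mordukhovich [5]. Smoothing a Lipschitzian mapping while keeping control of its derivatives goes back at least to Warga [11]. The lifting argument in proposition 3.2 is Rockafellar's, transferred to epigraphs. Basing the calculus on images and inverse images is also familiar; see for instance [1]. What we have not found elsewhere is the use of the shrunken touching ball to merge the four steps. The contribution is the proof, not the estimates. Indeed, the longer route gives estimates that can be sharper in their dependence on $F$.

We now fix the terminology. Let $C\subset R^n$ be closed near $\bar x\in C$. A vector $y$ is a *proximal normal* to $C$ at $\bar x$ if $\bar x$ is a point of $C$ nearest to $\bar x+ty$ for some $t>0$. After halving $t$, it is the only nearest point. The closed cone $\hat N_C(\bar x)$ consists of all limits of proximal normals at points $x^k\to\bar x$ of $C$. Clarke's normal cone is $N_C(\bar x):=\operatorname{cl\,co}\hat N_C(\bar x)$. Normals are written as row vectors.

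A function $f:R^n\to\bar R=[-\infty,\infty]$, finite at $\bar x$, is *strictly lower semicontinuous* there if $\operatorname{epi}f$ is closed near $(\bar x,f(\bar x))$. With normals taken at that point, put

$$
\begin{aligned}
\partial f(\bar x)&:=\{v\mid (v,-1)\in N_{\operatorname{epi}f}\},&\qquad \partial^\infty f(\bar x)&:=\{v\mid (v,0)\in N_{\operatorname{epi}f}\},\\
\hat\partial f(\bar x)&:=\{v\mid (v,-1)\in \hat N_{\operatorname{epi}f}\},& \hat\partial^\infty f(\bar x)&:=\{v\mid (v,0)\in \hat N_{\operatorname{epi}f}\}.
\end{aligned}
\tag{1.1}
$$

In [9] the last two sets are introduced as the sets of limits of $v^k$ and of $t_kv^k$, respectively. There $t_k\downarrow0$, $(x^k,f(x^k))\to(\bar x,f(\bar x))$, and $f(x)\ge f(x^k)+v^k\cdot(x-x^k)-r_k|x-x^k|^2$ near $x^k$ for some $r_k>0$. The two definitions are known to agree [8]. Sections 4 and 5 need only the elementary half of this fact: the inequality makes $(v^k,-1)$ a proximal normal to $\operatorname{epi}f$, so the limits belong to the sets in (1.1).

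For a locally Lipschitzian mapping $H$, the *generalized Jacobian* $\partial H(\bar\xi)$ is the convex hull of all limits of Jacobians $\nabla H(\xi^k)$ at points of differentiability $\xi^k\to\bar\xi$ [2]. It is nonempty and compact. A cone is *pointed* if a finite sum of its elements vanishes only when every term does. The Lipschitz modulus $\operatorname{Lip}_f(\bar x)$ is the infimum of the Lipschitz constants of $f$ on neighborhoods of $\bar x$.

## 2. TECHNICAL PRELIMINARIES

Three elementary facts will be used. First, for closed $C$ the multifunction $\hat N_C$ has closed graph, by a diagonal argument. Second, nearest points in a product are found factor by factor, so

$$
N_{C_1\times C_2}(x_1,x_2)\subset N_{C_1}(x_1)\times N_{C_2}(x_2).
\tag{2.1}
$$

Third, if a closed cone meets the kernel of a linear mapping $T$ only at $0$, then its image under $T$ is closed. Indeed, compactness of the unit sphere gives $|Tw|\ge\gamma|w|$ on the cone for some $\gamma>0$.

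**PROPOSITION 2.1.** Let $H:R^N\to R^q$ be locally Lipschitzian, and let $H_\varepsilon(\xi)$ be the mean of $H$ over the ball of radius $\varepsilon$ around $\xi$. Then $H_\varepsilon$ is differentiable, and $H_\varepsilon\to H$ uniformly on bounded sets as $\varepsilon\downarrow0$. Let $\xi^k\to\bar\xi$, and suppose either $A^k=\nabla H_{\varepsilon_k}(\xi^k)$ with $\varepsilon_k\to0$, or $A^k\in\partial H(\xi^k)$. Then $\{A^k\}$ is bounded and its cluster points lie in $\partial H(\bar\xi)$.

*Proof.* Uniform convergence follows from continuity. By Rademacher's theorem and dominated convergence, $H_\varepsilon$ is differentiable and $\nabla H_\varepsilon(\xi)$ is the mean of $\nabla H$ over the same ball.

For $\delta>0$, let $Q_\delta$ be the compact convex set of matrices within distance $\delta$ of $\partial H(\bar\xi)$. By the definition of $\partial H(\bar\xi)$, all Jacobians of $H$ on some neighborhood of $\bar\xi$ lie in $Q_\delta$. So do their means, their limits and convex combinations of their limits. Thus $A^k\in Q_\delta$ for all large $k$. ■

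The next proposition converts estimates of the hatted sets into estimates of Clarke's sets. Its assertions are those of [9, proposition 2.1]. The argument is standard and is included for completeness. Part (d) alone uses an outside result, the following Lipschitz criterion [10, theorem 9.13]:

> If $p$ is finite and strictly lower semicontinuous at $\bar u$ and $\hat\partial^\infty p(\bar u)=\{0\}$, then $p$ is Lipschitzian near $\bar u$, the set $\hat\partial p(\bar u)$ is nonempty and compact, and $\operatorname{Lip}_p(\bar u)=\max\{|v|\mid v\in\hat\partial p(\bar u)\}$.

**PROPOSITION 2.2.** Let $p:R^d\to\bar R$ be finite and strictly lower semicontinuous at $\bar u$. Suppose

$$
\hat\partial p(\bar u)\subset M,\qquad \hat\partial^\infty p(\bar u)\subset M^\infty,
\tag{2.2}
$$

where $M^\infty$ is a cone. Put $M_0=M\cap\partial p(\bar u)$ and $M_0^\infty=M^\infty\cap\partial^\infty p(\bar u)$.

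(a) One has $\partial p(\bar u)=\operatorname{cl\,co}[M_0+M_0^\infty]$. In particular $M_0\ne\emptyset$ when $\partial p(\bar u)\ne\emptyset$.

(b) If $\partial p(\bar u)=\emptyset$, then $\partial^\infty p(\bar u)=\operatorname{cl\,co}M_0^\infty$.

(c) If $M^\infty$ is pointed, then $\partial p(\bar u)=\operatorname{co}[M_0+M_0^\infty]$ and $\partial^\infty p(\bar u)=\operatorname{co}M_0^\infty$, and the latter cone is pointed.

(d) If $M^\infty=\{0\}$, then $\partial p(\bar u)$ is a nonempty bounded subset of $\operatorname{co}M$, and $p$ is Lipschitzian near $\bar u$ with $\operatorname{Lip}_p(\bar u)\le\sup_{v\in M}|v|$.

*Proof.* Write $S=\hat\partial p(\bar u)$ and $S^\infty=\hat\partial^\infty p(\bar u)$. We have $S\subset M_0\subset\partial p(\bar u)$ and $S^\infty\subset M_0^\infty\subset\partial^\infty p(\bar u)$. Clarke's two sets are closed and convex, with $\partial p(\bar u)+\partial^\infty p(\bar u)\subset\partial p(\bar u)$. It therefore suffices to prove the equations with $S,S^\infty$ in place of $M_0,M_0^\infty$.

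Normals to an epigraph have nonpositive last coordinate, which we call the height. So the cone $K=\hat N_{\operatorname{epi}p}(\bar u,p(\bar u))$ consists of $S^\infty\times\{0\}$ and the positive multiples of $S\times\{-1\}$. The sections of $\operatorname{co}K$ at heights $-1$ and $0$ are accordingly $\operatorname{co}[S+S^\infty]$ and $\operatorname{co}S^\infty$. By rescaling, a point of $\operatorname{cl\,co}K$ at height $-1$ is a limit of points of $\operatorname{co}K$ at that same height. This gives (a). In case (b), $K=S^\infty\times\{0\}$, and the claim follows.

In case (c), $K$ is pointed, because a vanishing sum of its elements involves only terms of height $0$. Hence $\operatorname{co}K$ is pointed. By Carathéodory's theorem, $\operatorname{co}K$ is the image of $K^{d+1}$ under addition, so it is closed by the third fact above. This gives (c). Part (d) follows from the Lipschitz criterion and the resulting equation $\partial p(\bar u)=\operatorname{co}S$. ■

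## 3. NORMALS TO INVERSE IMAGES AND PROJECTIONS

The substance of the proof lies in the following theorem, which needs no constraint qualification.

**THEOREM 3.1.** Let $E=H^{-1}(Z)$, where $H:R^N\to R^q$ is locally Lipschitzian and $Z\subset R^q$ is closed. For every $\bar\xi\in E$ and every nonzero $w\in\hat N_E(\bar\xi)$, there exist a unit vector $y\in\hat N_Z(H(\bar\xi))$, a matrix $A\in\partial H(\bar\xi)$ and a number $\lambda\ge0$ such that

$$
yA=\lambda w.
\tag{3.1}
$$

*Proof.* Suppose first that $w$ is a proximal normal. For some $t>0$, the closed ball $U$ with center $c=\bar\xi+tw$ and radius $t|w|$ meets $E$ only at $\bar\xi$. Let $U_k$ be the concentric closed ball of radius $\frac{k}{k+1}t|w|$. The compact set $H(U_k)$ misses $Z$. Hence so does $H_k(U_k)$, where $H_k=H_{\varepsilon_k}$ and $\varepsilon_k\le1/k$ is small enough. Choose $(\xi^k,z^k)$ to

$$
\text{minimize } |H_k(\xi)-z| \text{ over } \xi\in U_k,\ z\in Z.
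\tag{3.2}
$$

The minimum $\mu_k$ is positive. Let $y^k$ be the unit vector $(H_k(\xi^k)-z^k)/\mu_k$.

Minimality in $z$ says that $y^k$ is a proximal normal to $Z$ at $z^k$. Minimality in $\xi$ says that the gradient of $|H_k(\cdot)-z^k|$ at $\xi^k$ is zero or points toward the center of the ball:

$$
y^k\nabla H_k(\xi^k)=\lambda_k(c-\xi^k),\qquad\lambda_k\ge0.
\tag{3.3}
$$

The balls $U_k$ contain points converging to $\bar\xi$, and $H_k\to H$ uniformly on $U$, so $\mu_k\to0$. Every cluster point of $\{\xi^k\}$ therefore lies in $U\cap E=\{\bar\xi\}$. Thus $\xi^k\to\bar\xi$, $z^k\to H(\bar\xi)$ and $c-\xi^k\to tw\ne0$. By proposition 2.1, along a subsequence $\nabla H_k(\xi^k)\to A\in\partial H(\bar\xi)$, and $y^k$ tends to a unit vector $y\in\hat N_Z(H(\bar\xi))$. Then $\lambda_k$ converges too, and (3.3) yields (3.1).

In general, $w$ is a limit of nonzero proximal normals $w^j$ at points $\xi^j\to\bar\xi$. Apply the case just proved to get $y^jA^j=\lambda_jw^j$. Proposition 2.1 and the closed graph of $\hat N_Z$ let us pass to the limit along a subsequence in the same way. ■

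*Remark 3.1.* Problem (3.2) has no penalty parameter to be balanced against the smoothing. Its multipliers have length one, so bounded and unbounded sequences need not be distinguished. The only optimality condition used is that for a differentiable function on a ball.

Minimizing over one variable corresponds to projecting an epigraph, and normals to a projection can be lifted directly.

**PROPOSITION 3.2.** Let $P:R^n\times R^d\to\bar R$ be lower semicontinuous, and put $p(u)=\inf_xP(x,u)$ and $X(u)=\operatorname{argmin}_xP(x,u)$. Suppose $p(\bar u)$ is finite, and for some $\varepsilon>0$ and $\bar\alpha>p(\bar u)$ the set

$$
W=\{(x,u)\mid |u-\bar u|\le\varepsilon,\ P(x,u)\le\bar\alpha\}
$$

is bounded. Then $p$ is strictly lower semicontinuous at $\bar u$, and the following hold.

(a) $X(u)$ is nonempty and compact when $|u-\bar u|\le\varepsilon$ and $p(u)<\bar\alpha$.

(b) If $(u^k,\alpha_k)\to(\bar u,p(\bar u))$ in $\operatorname{epi}p$ and $x^k\in X(u^k)$, then $\{x^k\}$ is bounded and its cluster points lie in $X(\bar u)$.

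(c) For each $w\in\hat N_{\operatorname{epi}p}(\bar u,p(\bar u))$ there is $\bar x\in X(\bar u)$ with $(0,w)\in\hat N_{\operatorname{epi}P}(\bar x,\bar u,p(\bar u))$.

*Proof.* The set $W$ is compact, which gives (a). Let $(u^k,\alpha_k)\in\operatorname{epi}p$ converge to a point $(u,\alpha)$ with $|u-\bar u|<\varepsilon$ and $\alpha<\bar\alpha$. For large $k$ there exist $x^k\in X(u^k)$, and any such choice has $(x^k,u^k)\in W$. Every cluster point $x$ satisfies $P(x,u)\le\alpha$. This proves strict lower semicontinuity and (b).

For (c), let $w^k\to w$, where $w^k$ is a proximal normal to $\operatorname{epi}p$ at $(u^k,\alpha_k)\to(\bar u,p(\bar u))$. Take $x^k\in X(u^k)$ for large $k$. Then $(0,w^k)$ is a proximal normal at $(x^k,u^k,\alpha_k)$ to $R^n\times\operatorname{epi}p$. It is therefore one to the subset $\operatorname{epi}P$, which contains that point. Pass to the limit using (b). ■

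*Remark 3.2.* Taking $w=(v,-1)$ and $w=(v,0)$ in (c) and applying proposition 2.2, we obtain [9, theorem 3.1]. There (a) is stated with $p(u)\le\bar\alpha$, but the inequality must be strict. For example, take $\bar u=0$, $\varepsilon=\bar\alpha=1$, $P(0,0)=0$, $P(x,1)=1+e^x$, and $P=\infty$ elsewhere. Then $p(1)=\bar\alpha$ and $X(1)=\emptyset$.

## 4. THE MAIN PERTURBATION THEOREM

**THEOREM 4.1** (Rockafellar [9, theorem 8.3]). Let $f:R^n\times R^d\to\bar R$ be lower semicontinuous, let $F:R^n\times R^d\to R^m$ be locally Lipschitzian, and let $C\subset R^m$ and $D\subset R^n\times R^d$ be closed. Put

$$
p(u)=\inf_x\{f(x,u)\mid F(x,u)\in C,\ (x,u)\in D\},
$$

and let $X(u)$ be the set of minimizers. Suppose $p(\bar u)$ is finite, and for some $\varepsilon>0$ and $\bar\alpha>p(\bar u)$,

$$
\{(x,u)\in D\mid F(x,u)\in C,\ f(x,u)\le\bar\alpha,\ |u-\bar u|\le\varepsilon\}\ \text{ is bounded.}
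\tag{4.1}
$$

Then $p$ is strictly lower semicontinuous at $\bar u$, and $X(\bar u)$ is nonempty and compact.

Suppose further that for every $\bar x\in X(\bar u)$,

$$
\left.\begin{gathered}
a\in\partial^\infty f(\bar x,\bar u),\quad b\in N_D(\bar x,\bar u),\quad y\in N_C(F(\bar x,\bar u)),\\
0\in a+b+y\,\partial F(\bar x,\bar u)
\end{gathered}\right\}\ \Longrightarrow\ (a,b,y)=0.
\tag{4.2}
$$

Then (2.2) holds, and with it all of proposition 2.2, for

$$
\begin{aligned}
M&=\bigcup_{\bar x\in X(\bar u)}\{v\mid(0,v)\in\partial f(\bar x,\bar u)+N_D(\bar x,\bar u)+N_C(F(\bar x,\bar u))\,\partial F(\bar x,\bar u)\},\\
M^\infty&=\bigcup_{\bar x\in X(\bar u)}\{v\mid(0,v)\in\partial^\infty f(\bar x,\bar u)+N_D(\bar x,\bar u)+N_C(F(\bar x,\bar u))\,\partial F(\bar x,\bar u)\}.
\end{aligned}
$$

*Remark 4.1.* The unions over $X(\bar u)$ are left implicit in [9, (8.14)].

*Proof of theorem 4.1.* Let $P$ equal $f$ where the constraints hold and $\infty$ elsewhere. Then $\operatorname{epi}P=H^{-1}(Z)$ for

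$$
H(x,u,\alpha)=\big((x,u,\alpha),\,(x,u),\,F(x,u)\big),\qquad Z=\operatorname{epi}f\times D\times C.
$$

In particular $P$ is lower semicontinuous, and proposition 3.2 gives the first assertions.

Let $(v,-\beta)\in\hat N_{\operatorname{epi}p}(\bar u,p(\bar u))$ with $\beta\in\{0,1\}$. Since $0\in M^\infty$, we may assume this vector is nonzero. By proposition 3.2(c), there is $\bar x\in X(\bar u)$ such that $(0,v,-\beta)\in\hat N_{\operatorname{epi}P}(\bar x,\bar u,f(\bar x,\bar u))$.

Apply theorem 3.1 and (2.1), noting that all components of $H$ other than $F$ are linear. We obtain $\lambda\ge0$, $B\in\partial F(\bar x,\bar u)$, and vectors

$$
(a,-\eta)\in N_{\operatorname{epi}f}(\bar x,\bar u,f(\bar x,\bar u)),\qquad b\in N_D(\bar x,\bar u),\qquad y\in N_C(F(\bar x,\bar u)),
$$

not all zero, such that

$$
a+b+yB=\lambda(0,v),\qquad\eta=\lambda\beta.
$$

If $\lambda=0$, then $\eta=0$ and (4.2) is violated. So we can rescale to $\lambda=1$ and $\eta=\beta$. When $\beta=1$ we have $a\in\partial f(\bar x,\bar u)$, so $v\in M$. When $\beta=0$ we have $a\in\partial^\infty f(\bar x,\bar u)$, so $v\in M^\infty$. ■

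## 5. CONSEQUENCES FOR PERTURBATIONS, COMPOSITIONS AND SUMS

The chain rule, on which the original proof of theorem 4.1 depends, now follows from that theorem, as do the other rules below. In each proof we take the set $D$ of theorem 4.1 to be the whole space, so that $b=0$. We also use a consequence of (2.1): if $f(x,u)=\varphi(x)$, then $\partial f\subset\partial\varphi\times\{0\}$ and $\partial^\infty f\subset\partial^\infty\varphi\times\{0\}$.

**COROLLARY 5.1** ([9, theorem 3.2]). Let $f_0:R^n\to\bar R$ be lower semicontinuous, let $G:R^n\to R^m$ be locally Lipschitzian, and let $C\subset R^m$ and $D_0\subset R^n$ be closed. Let $\varphi$ equal $f_0$ on $D_0$ and $\infty$ elsewhere. Put

$$
p(u)=\inf_x\{\varphi(x)\mid G(x)+u\in C\},
$$

with set of minimizers $X(u)$. Suppose $p(\bar u)$ is finite, and for some $\varepsilon>0$ and $\bar\alpha>p(\bar u)$ the set

$$
\{x\mid\varphi(x)\le\bar\alpha,\ G(x)+u\in C\text{ for some }u\text{ with }|u-\bar u|\le\varepsilon\}
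$$

is bounded. Then $p$ is strictly lower semicontinuous at $\bar u$, the set $X(\bar u)$ is nonempty and compact, and (2.2) and proposition 2.2 hold with

$$
\begin{aligned}
M&=\bigcup_{\bar x\in X(\bar u)}\{y\in N_C(G(\bar x)+\bar u)\mid0\in\partial\varphi(\bar x)+y\,\partial G(\bar x)\},\\
M^\infty&=\bigcup_{\bar x\in X(\bar u)}\{y\in N_C(G(\bar x)+\bar u)\mid0\in\partial^\infty\varphi(\bar x)+y\,\partial G(\bar x)\}.
\end{aligned}
$$

*Proof.* Take $f(x,u)=\varphi(x)$ and $F(x,u)=G(x)+u$. Then $a=(a_0,0)$ and $a+yB=(a_0+yB_0,\,y)$ with $B_0\in\partial G(\bar x)$. If this vector is zero, then $y=0$ and $a_0=0$, so (4.2) holds. If it equals $(0,v)$, then $v=y$ and $a_0+yB_0=0$. ■

**COROLLARY 5.2** ([9, theorem 7.1]). Let $p=g\circ G$, where $g:R^n\to\bar R$ is lower semicontinuous and $G:R^d\to R^n$ is locally Lipschitzian. Suppose $p(\bar u)$ is finite, and no nonzero $y\in\partial^\infty g(G(\bar u))$ has $0\in y\,\partial G(\bar u)$. Then (2.2) and proposition 2.2 hold with

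$$
M=\partial g(G(\bar u))\,\partial G(\bar u),\qquad M^\infty=\partial^\infty g(G(\bar u))\,\partial G(\bar u).
$$

*Proof.* Take $f(x,u)=g(x)$, $F(x,u)=G(u)-x$ and $C=\{0\}$. Condition (4.1) is automatic, and $X(\bar u)=\{G(\bar u)\}$. Now $a=(a_0,0)$ and $a+yB=(a_0-y,\,yB_0)$ with $B_0\in\partial G(\bar u)$. This equals $(0,v)$ exactly when $y=a_0$ and $v=yB_0$, which gives both (4.2) and the conclusion. ■

**COROLLARY 5.3** ([9, theorem 8.1]). Let $p=f_1+\dots+f_r$, where each $f_i:R^d\to\bar R$ is lower semicontinuous and finite at $\bar u$, and $\infty-\infty=\infty$. Suppose vectors $y_i\in\partial^\infty f_i(\bar u)$ can sum to zero only if all of them vanish. Then

$$
\partial p(\bar u)\subset\sum_i\partial f_i(\bar u),\qquad\partial^\infty p(\bar u)\subset\sum_i\partial^\infty f_i(\bar u).
$$

*Proof.* For $x\in R^r$ take $f(x,u)=\sum_ix_i$, $F(x,u)=((u,x_1),\dots,(u,x_r))$ and $C=\prod_i\operatorname{epi}f_i$. The $f_i$ are bounded below near $\bar u$, so (4.1) holds. The only minimizer at $\bar u$ has $\bar x_i=f_i(\bar u)$. Also $\partial f=\{(1,\dots,1,0)\}$ and $\partial^\infty f=\{0\}$.

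Write $K_i=N_{\operatorname{epi}f_i}(\bar u,f_i(\bar u))$. By (2.1), a multiplier $y$ has components $(y_i,-\eta_i)\in K_i$, and $y\nabla F=(-\eta_1,\dots,-\eta_r,\sum_iy_i)$. Thus the hypothesis implies (4.2), and theorem 4.1 gives

$$
\hat N_{\operatorname{epi}p}(\bar u,p(\bar u))\subset L:=\Big\{\Big(\sum_iy_i,\,-\beta\Big)\ \Big|\ (y_i,-\beta)\in K_i\text{ for all }i\Big\}.
$$

The set $L$ is a linear image of a closed convex cone which, by hypothesis, meets the kernel only at $0$. It is therefore closed and convex, and so contains $N_{\operatorname{epi}p}(\bar u,p(\bar u))$. Taking $\beta=1$ and $\beta=0$ yields the two inclusions. ■
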